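\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Dis}{D_{\mathrm{IS}}}
\newcommand{\Dst}{D_{\mathrm{st}}}
\newcommand{\Dep}{D_{\mathrm{ep}}}
\newcommand{\Dind}{D_{\mathrm{ind}}}
\newcommand{\be}{\mathbf{e}}

\title{Horizon-Dependent Minimax Rates for Off-Policy Evaluation\\ in Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giegrich, Oomen and Reisinger proved that $K$-nearest neighbor resampling (KNNR) consistently estimates the value of a deterministic feedback policy from episodes of a controlled random dynamical system. We determine how accurately any method can do so when the system is Lipschitz and its densities are bounded above and below. With state dimension $p$, action dimension $q$, $T+1$ decisions and a known behavior policy, the minimax mean squared error from $n$ episodes is of exact order $n^{-2/D}$, where
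\[
D=\max\Big\{q+2,\ \min\Big\{q(T+1)+2,\ \ p+q-\frac{p-2}{T+1}\Big\}\Big\}.
\]
For $p\ge3$ the horizon therefore enters the exponent, even for contracting and rapidly mixing dynamics. We also find the exact rate for independent transitions. It is polynomially slower than the rate for episodes precisely when $p>q(T+1)+2$. The lower bound hides a sign that the data reveal only along a complete chain of matched transitions. Finally, we compute the worst-case risk of KNNR for every $K$. Suitably tuned, KNNR is minimax optimal for $p\le2$. For $p\ge3$ it can be beaten at every fixed horizon, but the possible gain in the exponent vanishes as $T\to\infty$.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy, given data collected under a behavior policy. In stochastic control the target is typically a deterministic function of the state and the actions are continuous, so that no recorded episode ever follows it. An estimator then has two options. It can reweight the rare episodes whose actions all stay close to the target, as in kernel importance sampling. Or it can stitch together pieces of different episodes whose states nearly agree.

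The KNNR algorithm of Giegrich, Oomen and Reisinger \cite{GOR} takes the second route. Its authors model the system by iterated equicontinuous random maps and prove consistency for data sampled in episodes. They treat the dependence within episodes as an obstacle to be overcome, and they give no rate of convergence. This leaves open how fast KNNR converges, whether another method can be faster, and whether episodic dependence helps or hurts.

In this paper we answer these questions for Lipschitz systems. One might expect the Markov property to confine the effect of the horizon to constants. We show that this is true only if the state has dimension at most two. Table~\ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering\small
\caption{The worst-case mean squared error (MSE) is of order $n^{-2/D}$, with $D$ as shown. The entry marked $*$ holds up to a factor $\exp(O(\sqrt{\log n}))$ in the MSE. All others hold up to constants.}\label{tab:rates}
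\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l||c|c|}\hline
Estimator & Data & Behavior policy & $p\le2$ & $p\ge3$\\ \hline
Best possible & Episodes & Known & $q+2$ & $\min\{q(T+1)+2,\ p+q-\frac{p-2}{T+1}\}$\\
Best possible & Independent & Known & $q+2$ & $p+q-\frac{p-2}{T+1}$\\
Best possible & Episodes & Unknown & $q+2$ & $p+q$ $^*$\\
KNNR, best $K$ & Episodes & Not used & $q+2$ & $p+q$\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions}
\begin{enumerate}
\item Our main result is the minimax rate for all $p,q,T\ge1$, with no logarithmic gap (Theorem~\ref{thm:main}). To our knowledge, it is the first sharp rate for this problem, and the first lower bound showing that the horizon must enter its exponent.
\item We obtain the exact rate for independent transitions as well, and hence the exact threshold beyond which episodes are more informative. In our hard instances the two kinds of data have identical one-transition marginals.
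\item To place KNNR on this scale, we determine its worst-case risk for every $K$ (Theorem~\ref{thm:knnr}). A complementary bound shows that it cannot be improved by a power of $n$ without knowledge of the behavior policy (Proposition~\ref{prop:unknown}).
\end{enumerate}

\paragraph{Related Work}
Nearest neighbor stitching for OPE goes back to Fonteneau et al.\ \cite{FMWE}, and kernel importance sampling for one continuous action to Kallus and Zhou \cite{KZ}. The closest rates are those of Kallus and Uehara \cite{KU}. For $H$ decisions and smooth dependence on a scalar action, they obtain an MSE of order $n^{-4/(H+4)}$ with cumulative weights. With marginal weights they obtain the horizon-free order $n^{-4/5}$, provided certain nuisance functions can be estimated fast enough. They prove no minimax lower bound. We make no assumption on nuisance estimators, and find that the Lipschitz analogue $n^{-2/(q+2)}$ of their horizon-free rate is attainable if and only if $p\le2$. Our upper bound uses the marginalized importance sampling estimator of Xie, Ma and Wang \cite{XMW} on a discretized state space. Their analysis requires every state to be visited often, whereas ours also covers the case in which most cells are empty.

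Regression-type rates for nonparametric OPE appear in \cite{JCWZ}, and higher-order estimators for a single continuous treatment in \cite{BK}. The recent lower bounds in \cite{HCK,HS} concern policy learning, and their exponents do not involve the horizon. Whether trajectories help has been studied under realizability assumptions, with negative \cite{JRSW} and positive \cite{TST} answers. That work separates polynomial from exponential sample complexity and does not concern rates in $n$.

Several of our tools have precedents. Mixtures of bumps with random signs are classical in functional estimation \cite{BM,RTLV}. Bounding information by a connection event is the idea of information percolation \cite{AB,PW}. What we add is a way to carry hidden signs through Lipschitz dynamics without loss in the order of the signal, together with a path count for episodic data. That a fixed number of matches can suffice for estimating an average is known in one-step problems \cite{AI}. Proposition~\ref{prop:unknown} is a one-step moment matching argument in the manner of \cite{WY,AL}, and we claim no novelty for its technique.

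\section{Description of Setting and Estimators}\label{sec:setting}

\paragraph{Notation}
Fix integers $p,q,T\ge1$ and a constant $L\ge2$, and put $d=p+q$. The state space is $\mathcal X=[0,1]^p$, the action space is $\mathcal U=[0,1]^q$, and $S=\mathcal X\times\mathcal U$. Distances $|\cdot|$ are in the maximum norm, and $I\{\cdot\}$ is an indicator. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p,q,T,L$ and may change from line to line. Throughout, $n$ exceeds such a constant. If $1/h$ is an integer, the \emph{cells} are the $h^{-p}$ grid cubes of side $h$ that partition $\mathcal X$.

\paragraph{Setting}
An episode is generated by $X_0\sim\nu$ and
\[
U_t\sim b(\cdot\mid X_t),\qquad R_t=r(X_t,U_t)+\epsilon_t,\qquad X_{t+1}=\alpha_t(X_t,U_t),\qquad t=0,\dots,T.
\]
Here $\nu$ is the initial density and $b$ is the density of the behavior policy. The $\alpha_t$ are copies of a random map $\alpha:S\to\mathcal X$, and the $\epsilon_t$ are copies of a real variable $\epsilon$. All sources of randomness are independent. The target policy is a family of maps $u_t:\mathcal X\to\mathcal U$. Its value $m$ is the expectation of $\sum_{t=0}^TR_t$ when the actions are $U_t=u_t(X_t)$.

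\begin{ass}\label{ass}\leavevmode
\begin{enumerate}
\item The maps $r$ and $u_t$, and every realization of $\alpha$, are $L$-Lipschitz. Moreover $|r|\le1$, $|\epsilon|\le1$ and $\E\epsilon=0$.
\item For each $z\in S$, the variable $\alpha(z)$ has a density $P(\cdot\mid z)$. The densities $\nu$, $b$ and $P$ take values in $[1/L,L]$.
\end{enumerate}
\end{ass}

Define $V_{T+1}=0$, $Q_t(z)=r(z)+\E V_{t+1}(\alpha(z))$ and $V_t(x)=Q_t(x,u_t(x))$. Then $m=\int V_0\,\nu$. By backward induction, all $Q_t$ and $V_t$ are bounded by $T+1$ and $C$-Lipschitz.

We compare two data sets. Each consists of $n(T+1)$ \emph{samples} $(X_e,U_e,R_e,X'_e)$, indexed by $e=(i,t)$ with $1\le i\le n$ and \emph{period} $0\le t\le T$. We write $Z_e=(X_e,U_e)$. In \emph{episodic data} the samples are the transitions of $n$ independent episodes, so that $X'_{i,t}=X_{i,t+1}$. In \emph{independent data} they are independent copies of $(X_0,U_0,R_0,X_1)$. The corresponding minimax risks $\mathcal R_{\rm ep}(n)$ and $\mathcal R_{\rm ind}(n)$ are
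\[
\inf_{\hat m}\ \sup\ \E\big[(\hat m-m)^2\big].
\]
The supremum is over all problems satisfying Assumption~\ref{ass}, and $\hat m$ may use the data, $\nu$, $b$ and $u$.

\begin{rem}
Assumption~\ref{ass} is a quantitative version of the continuity and coverage conditions of \cite{GOR}. There, one equicontinuous random map produces both the next state and the next action. All instances in our lower bounds have this form, since their behavior policies are uniform or generated by uniformly Lipschitz random maps.
\end{rem}

\paragraph{$K$-Nearest Neighbor Resampling}
The algorithm of \cite{GOR} searches the $nT$ episodic samples with period $t<T$. A resampled path starts from $Y_0\sim\nu$. For $s=0,\dots,T$, it forms the query $y_s=(Y_s,u_s(Y_s))$ and picks $e_s$ uniformly among the $K$ samples whose $Z_e$ are nearest to $y_s$. It collects $R_{e_s}$ and moves to $Y_{s+1}=X'_{e_s}$. The estimator $\hat m_{K,l}$ is the average return of $l$ paths, drawn independently given the data. Under Assumption~\ref{ass}, ties have probability zero.

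\paragraph{Pooled Importance Sampling}
Let $1/h$ be an integer, let $A_t(x)=\{a\in\mathcal U:|a-u_t(x)|\le h\}$, and put
\[
\rho_{i,t}=\frac{I\{U_{i,t}\in A_t(X_{i,t})\}}{\operatorname{vol}(A_t(X_{i,t}))\;b(U_{i,t}\mid X_{i,t})}.
\]
Start from $w_{i,0}=1/n$. For $t\ge1$ and each cell $v$, set
\[
\mu_t(v)=\sum_{j=1}^nw_{j,t-1}\rho_{j,t-1}I\{X'_{j,t-1}\in v\},\qquad w_{i,t}=\frac{\mu_t(v)}{N_t(v)}\quad\text{if }X_{i,t}\in v.
\]
Here $N_t(v)=\#\{j:X_{j,t}\in v\}$ for episodic data, and $N_t(v)=n\int_v\nu$ for independent data. The estimator is
\[
\hat m_h=\sum_{t=0}^T\sum_{i=1}^nw_{i,t}\rho_{i,t}R_{i,t}.
\]
An episode that is alone in its cell keeps its own weight, while episodes that share a cell pool their weights. Thus $\hat m_h$ behaves like importance sampling on fine grids and like stitching on coarse ones.

\section{Minimax Rates and Optimality of $K$-Nearest Neighbor Resampling}

We first state the main result and the two bounds behind it, and then turn to KNNR. The proofs are in Section~\ref{sec:proofs}. Define the exponents of importance sampling and of stitching by
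\[
\Dis=q(T+1)+2,\qquad \Dst=\frac{Td+q+2}{T+1}=p+q-\frac{p-2}{T+1}.
\]

\begin{thm}\label{thm:main}
For all $p,q,T\ge1$, we have $\mathcal R_{\rm ep}(n)\asymp n^{-2/\Dep}$ and $\mathcal R_{\rm ind}(n)\asymp n^{-2/\Dind}$, where
\[
\Dep=\max\big\{q+2,\ \min\{\Dis,\Dst\}\big\},\qquad \Dind=\max\{q+2,\ \Dst\}.
\]
\end{thm}

For $p\le2$ both exponents equal $q+2$. For $p\ge3$ both increase strictly with $T$ and tend to $p+q$. Furthermore, $\Dep<\Dind$ if and only if $p>q(T+1)+2$.

Both halves of the proof are governed by the quantity
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}h^q+nh^d&\text{for episodic data},\\ nh^d&\text{for independent data}.\end{cases}
\end{equation}
Up to constants, $\gamma$ is the expected number of ways to continue a path by one step at resolution $h$. The path may stay in its own episode, if the next action is within $h$ of the target. It may also jump to another sample that matches in both state and action. There are about $nh^q\gamma^T$ complete paths, and an error of order $h$ requires about $h^{-2}$ of them.

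\subsection{A Lower Bound from Hidden Signs}

\begin{thm}\label{thm:lower}
There is $c>0$ with the following property, for either kind of data. Let $1/h$ be a multiple of $T+1$, and suppose that
\[
\text{(i)}\quad nh^{q+2}\le c,\qquad\text{or}\qquad\text{(ii)}\quad\gamma\le c\ \text{ and }\ nh^{q+2}\gamma^T\le c.
\]
Then the minimax risk is at least $ch^2$.
\end{thm}

The construction rests on one observation. A Lipschitz map can move the next state by a distance of order $h$, in a way that varies on scale $h$. This is enough to change the transition density by a constant factor. A pattern of signs on the cells can therefore be handed from one step to the next, with the loss of only a constant factor. The factor $h$ is paid once, in the final reward. We arrange that flipping signs erases all the information in any chain of samples that is not complete.

\begin{rem}
The hard instances are benign in the usual senses. The target policy is constant, and $\nu$ and $b$ are uniform. The Lipschitz constant of $\alpha$ and the deviation of $P$ from $1$ can be made smaller than any fixed positive number. Under the behavior policy, the state is exactly uniform in every period. Hence a single sample has the same law in the two data sets, and the gap between $\Dep$ and $\Dind$ is due to dependence alone.
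\end{rem}

\subsection{A Matching Upper Bound}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, if $1/h$ is an integer and $nh^q\ge1$, then for either kind of data
\[
\E\big[(\hat m_h-m)^2\big]\le C\Big(h^2+\frac1{nh^q\min\{1,\gamma\}^T}\Big).
\]
\end{thm}

\subsection{The Risk of the KNNR Estimator}

\begin{thm}\label{thm:knnr}
Uniformly in $1\le K\le n$ and $l\ge n$,
\[
\sup\ \E\big[(\hat m_{K,l}-m)^2\big]\asymp(K/n)^{2/d}+K^{-q/d}n^{-p/d},
\]
where the supremum is over all problems satisfying Assumption~\ref{ass}.
\end{thm}

For $p=1$ the best choice is $K\asymp n^{1/(q+2)}$, and for $p\ge2$ it is $K=1$. The resulting risk is of order $n^{-2/\max\{q+2,d\}}$. By Theorem~\ref{thm:main}, KNNR is minimax optimal if $p\le2$. If $p\ge3$, it is suboptimal by a power of $n$ for every $K$. However, once $T+1\ge(p-2)/q$, no estimator can lower its exponent $d$ by more than $(p-2)/(T+1)$. Even this gain depends on knowing the behavior policy.

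\begin{prop}\label{prop:unknown}
If estimators may not use $b$, then for either kind of data the minimax risk is at least $n^{-2/d}\exp(-C\sqrt{\log n})$.
\end{prop}

\section{Examples}

Our results are worst-case statements, and we illustrate them by evaluating the formulas.

\paragraph{Two-Dimensional State}
Let $p=2$ and $q=1$, the dimensions of the regulator studied in \cite{GOR}. The choice $K\asymp n^{1/4}$ made there has worst-case MSE of order $n^{-1/2}$ under Assumption~\ref{ass}. The choice $K=1$ attains the minimax order $n^{-2/3}$. The condition $K\to\infty$ of \cite{GOR} is thus unnecessary in our class, and here it excludes the optimal rate.

\paragraph{Ten-Dimensional State}
Let $p=10$ and $q=1$, so that KNNR has exponent $11$ at every horizon. For $T=1,3,7,15$ we have $\Dep=4,\,6,\,10,\,10.5$ and $\Dind=7,\,9,\,10,\,10.5$. Up to $T=7$, following single episodes is rate optimal. Beyond that horizon, stitching is strictly better, and episodes are worth no more in rate than independent transitions.

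\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Write $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. We use the standard facts that $H^2$ is jointly convex, that it is subadditive over products, and that $\TV\le H$. Suppose that $\mathbb P_+$ and $\mathbb P_-$ are mixtures of data laws of problems with value $\Delta$ and $-\Delta$, respectively, and that all these problems share $\nu,b,u$. Since $(\hat m-\Delta)^2+(\hat m+\Delta)^2\ge2\Delta^2$, every estimator has worst-case MSE at least
\begin{equation}\label{eq:lecam}
\Delta^2\big(1-H(\mathbb P_+,\mathbb P_-)\big).
\end{equation}

Let the reward noise have density $\eta(y)=\cos^2(\pi y/2)$ on $[-1,1]$. The function $\sqrt\eta$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Therefore
\begin{equation}\label{eq:shift}
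H^2\big(\eta(\cdot-s),\eta(\cdot-s')\big)\le\tfrac{\pi^2}4(s-s')^2.
\end{equation}
Let $\nu$ and $b$ be uniform, and let $u_t\equiv a_0=(\frac12,\dots,\frac12)$. Fix a Lipschitz function $\psi:\mathbb R^q\to[-1,1]$ that vanishes outside $(-1,1)^q$, equals one near the origin, and integrates to zero along every line parallel to the first axis. Put $\kappa(a)=\psi((a-a_0)/h)$. Call a sample $e$ \emph{active} if $|U_e-a_0|\le h$. Below, $\delta\in(0,\frac12]$ is a small constant and $\sigma\in\{\pm1\}$.

For case (i), take $P\equiv1$ and $r(x,a)=\sigma\delta h\kappa(a)$. The value is $\sigma\delta h(T+1)$. Only active samples have rewards that depend on $\sigma$, so \eqref{eq:shift} gives $H^2\le Cnh^{q+2}$. The claim follows from \eqref{eq:lecam}.

For case (ii) we need the usual quantile representation of a kernel.

\begin{lem}\label{lem:maps}
Let $(g_z)$ be densities on $[0,1]^k$ that are at least $\frac12$ and integrate to one along every line parallel to the first axis. Put $G_z(y,\xi')=\int_0^yg_z(s,\xi')\,ds$. If $\|G_z-G_{z'}\|_\infty\le\Lambda|z-z'|$ for all $z,z'$, then there is a random map $\alpha$ with $\alpha(z)\sim g_z$ whose realizations are all $2\Lambda$-Lipschitz.
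\end{lem}

\begin{proof}
Let $(\xi_1,\xi')$ be uniform on $[0,1]^k$. Set $\alpha(z)=(y_z,\xi')$, where $G_z(y_z,\xi')=\xi_1$. Then $\alpha(z)\sim g_z$. Omitting $\xi'$, we have
\[
\tfrac12|y_z-y_{z'}|\le|G_z(y_z)-G_z(y_{z'})|=|G_{z'}(y_{z'})-G_z(y_{z'})|\le\Lambda|z-z'|.\qedhere
\]
\end{proof}

\paragraph{The instances}
Cut $\mathcal X$ along the first coordinate into slabs $0,\dots,T$ of width $1/(T+1)$. Each slab is a union of cells. Fix a nonzero Lipschitz function $\varphi:\mathbb R^p\to[-1,1]$ that vanishes outside $(0,1)^p$ and integrates to zero along every line parallel to the first axis. Let $\varphi_v$ be its copy translated and rescaled to the cell $v$, with the same height. Given signs $\lambda_v\in\{\pm1\}$ for the cells of slabs $1,\dots,T$, define
\[
f_0(x)=\big(1-|2(T+1)x_1-1|\big)_+,\qquad f_k=\sum_{v\subset\text{slab }k}\lambda_v\varphi_v\quad(1\le k\le T).
\]
Each $f_k$ vanishes outside slab $k$, is bounded by one, and is $C/h$-Lipschitz. The numbers $\Phi_0=\int f_0$ and $\Phi=\int f_k^2$ $(k\ge1)$ are positive and do not depend on $h$, $k$ or $\lambda$. Also $\int f_k=0$ for $k\ge1$. Set
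\[
P_\lambda(x'\mid x,a)=1+\delta\kappa(a)\sum_{k=0}^{T-1}f_k(x)f_{k+1}(x'),\qquad r_{\sigma,\lambda}(x,a)=\sigma\delta h\,\kappa(a)f_T(x).
\]

Then $\frac12\le P_\lambda\le\frac32$, and $r_{\sigma,\lambda}$ is $C\delta$-Lipschitz. Complete cells contribute nothing to $\int_0^yf_{k+1}(s,\xi')\,ds$, so this integral is at most $h$ in absolute value. Since $\kappa(a)f_k(x)$ is $C/h$-Lipschitz, Lemma~\ref{lem:maps} applies with $\Lambda=C\delta$. For small $\delta$, Assumption~\ref{ass} therefore holds. As $\int\kappa=0$, the states are uniform under the behavior policy.

\paragraph{The value}
Let $g_t$ be the density of $X_t$ under the target policy. Since $\kappa(a_0)=1$, we have $g_0=1$ and $g_{t+1}=1+\delta\sum_{k<T}(\int g_tf_k)f_{k+1}$. By induction,
\[
g_t=1+\sum_{k=1}^t\delta^k\Phi_0\Phi^{k-1}f_k\qquad(t\le T).
\]
The expected reward vanishes before period $T$. For every $\lambda$, the value is thus $\sigma\Delta$, with
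\[
\Delta=\delta^{T+1}\Phi_0\Phi^T\,h.
\]
Let $\mathbb P_\sigma$ be the law of the data when the signs $\lambda_v$ are independent and uniform.

\paragraph{Only complete chains carry information}
Form a multigraph whose vertices are the cells of slabs $1,\dots,T$, together with a root $o$ that stands for all of slab $0$. Put $\lambda_o=1$. An active sample $e$ is an \emph{edge} if, for some $k<T$, the state $X_e$ lies in slab $k$ and $X'_e$ lies in slab $k+1$. It then joins the two vertices containing these states.

Let $\mathcal Z$ be the collection of all observed states and actions. It determines the graph, and its law does not involve $\sigma$. For both kinds of data, its density given $\lambda$ is
\[
\prod_eP_\lambda(X'_e\mid Z_e)=\prod_{\text{edges }e=\{v,v'\}}(1+c_e\lambda_v\lambda_{v'}),
\]
where the $c_e$ depend only on $\mathcal Z$. Let $\lambda^*$ arise from $\lambda$ by flipping the signs of all vertices that are not connected to $o$. This leaves every factor unchanged. Given $\mathcal Z$, the signs $\lambda$ and $\lambda^*$ therefore have the same conditional law.

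Let $N$ be the number of active samples whose state lies in a cell of slab $T$ that is connected to $o$. For every other sample, $r_{+,\lambda}(Z_e)=r_{-,\lambda^*}(Z_e)$. For these $N$ samples, the two means differ by at most $h$. Given $\mathcal Z$, represent the reward law under $\mathbb P_+$ as a mixture over $\lambda$, and the one under $\mathbb P_-$ as a mixture over $\lambda^*$. Convexity, subadditivity and \eqref{eq:shift} then give
\begin{equation}\label{eq:HN}
H^2(\mathbb P_+,\mathbb P_-)\le Ch^2\,\E N.
\end{equation}

\paragraph{Counting chains}
Each sample counted by $N$ is the last element of a sequence of distinct active samples $e_1,\dots,e_{\ell+1}$ of the following kind. The samples $e_1,\dots,e_\ell$ are the edges of a self-avoiding path $o,v_1,\dots,v_\ell$, the cell $v_\ell$ lies in slab $T$, and $X_{e_{\ell+1}}\in v_\ell$. The path may move back and forth between slabs, but necessarily $\ell\ge T$.

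For $1\le k\le\ell$, the cell $v_k$ contains one of the two state variables of $e_k$ and one of the two state variables of $e_{k+1}$. Call this pair of variables the $k$th \emph{link}. Different links involve different variables, because the cells $v_k$ are distinct. A link is \emph{internal} if its two members are the same variable. This can happen only in episodic data, through the identity $X'_{i,t}=X_{i,t+1}$.

We take a union bound over all choices of the indices $e_1,\dots,e_{\ell+1}$ and of the links. There are $n(T+1)$ choices for $e_1$. Given $e_k$, there are at most $2$ ways to choose an internal link together with $e_{k+1}$, and at most $4n(T+1)$ ways for a non-internal link.

A choice with $j$ non-internal links can be realized only if two things happen. First, $\ell+1$ distinct actions must be within $h$ of $a_0$. Second, $j$ disjoint pairs of state variables must each share a cell. If all variables were independent and uniform, this would have probability $(2h)^{q(\ell+1)}h^{pj}$. Given $\lambda$, the event involves at most $\ell+1$ independent episodes or transitions, and each has density at most $(3/2)^{T+1}$. Summing over the possible sets of non-internal links, we obtain for episodic data
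\[
\E N\le\sum_{\ell\ge T}C^{\ell+1}nh^{q(\ell+1)}\sum_{j=0}^\ell\binom\ell j(nh^p)^j=Cnh^q\sum_{\ell\ge T}(C\gamma)^\ell.
\]
For independent data only $j=\ell$ occurs, and the same final bound holds with $\gamma=nh^d$.

If $\gamma$ is small enough, then $\E N\le Cnh^q\gamma^T$. By \eqref{eq:HN} and (ii), $H\le\frac12$ for small $c$. Now \eqref{eq:lecam} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\mathcal G_t$ be generated by the samples with period less than $t$. Given $\mathcal G_t$, the $n$ samples of period $t$ are independent, and $w_{i,t}$ is a function of $X_{i,t}$. Given $\mathcal G_t$ and $X_{i,t}=x$, we have
\begin{equation}\label{eq:rho}
\E\rho_{i,t}=1,\qquad\E\rho_{i,t}^2\le Lh^{-q},\qquad\E\big[\rho_{i,t}\big(R_{i,t}+V_{t+1}(X'_{i,t})\big)\big]=V_t(x)+O(h).
\end{equation}
The last identity holds because its left side is the average of $Q_t(x,\cdot)$ over $A_t(x)$. Put $W_0=1$, $M_0=m$ and, for $0\le t\le T$,
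\begin{align*}
W_{t+1}&=\sum_iw_{i,t}\rho_{i,t},&M_{t+1}&=\sum_iw_{i,t}\rho_{i,t}V_{t+1}(X'_{i,t}),\\
\widehat M_t&=\sum_iw_{i,t}\rho_{i,t}R_{i,t}+M_{t+1},&s_t&=h^{-q}\,\E\sum_iw_{i,t}^2.
\end{align*}
Since $M_{T+1}=0$, we have $\hat m_h-m=\sum_{t=0}^T(\widehat M_t-M_t)$.

For $t\ge1$, the definition of $N_t(v)$ gives $\E[\sum_iw_{i,t}I\{X_{i,t}\in v\}\mid\mathcal G_t]=\mu_t(v)$ for both kinds of data. The function $V_t$ varies by $O(h)$ on each cell. Together with \eqref{eq:rho}, this yields
\[
\E[W_{t+1}\mid\mathcal G_t]=W_t,\qquad\big|\E[\widehat M_t\mid\mathcal G_t]-M_t\big|\le ChW_t.
\]
Both statements also hold for $t=0$, directly from \eqref{eq:rho}. By conditional independence, $\E\Var(W_{t+1}\mid\mathcal G_t)$ and $\E\Var(\widehat M_t\mid\mathcal G_t)$ are at most $Cs_t$. Hence
\begin{equation}\label{eq:mse}
\E W_t^2\le1+C\sum_{k<t}s_k,\qquad\E\big[(\hat m_h-m)^2\big]\le C\Big(h^2+\sum_{t=0}^Ts_t\Big).
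\end{equation}

It remains to bound $s_t$. Fix $t<T$ and let $y_j(v)=w_{j,t}\rho_{j,t}I\{X'_{j,t}\in v\}$, so that $\mu_{t+1}(v)=\sum_jy_j(v)$. Since $P\le L$, we have $\sum_j\E[y_j(v)\mid\mathcal G_t]\le Lh^pW_t$. Moreover $\sum_{j,v}\E y_j(v)^2\le Ls_t$. Separating diagonal from off-diagonal terms and summing over the $h^{-p}$ cells gives
\begin{equation}\label{eq:mu}
\E\sum_v\mu_{t+1}(v)^2\le C\big(s_t+h^p\,\E W_t^2\big).
\end{equation}

For independent data,
\[
\E\sum_iw_{i,t+1}^2=\E\sum_v\frac{\mu_{t+1}(v)^2}{N_{t+1}(v)}\le\frac L{nh^p}\,\E\sum_v\mu_{t+1}(v)^2.
\]
For episodic data, $\sum_iw_{i,t+1}^2=\sum_v\sum_{j,k}y_j(v)y_k(v)/N_{t+1}(v)$, with $0/0=0$. If $y_j(v)y_k(v)\neq0$, then $N_{t+1}(v)\ge1+N'$, where $N'$ counts the episodes other than $j$ and $k$ that enter $v$. Given $\mathcal G_t$, the variable $N'$ is independent of $y_j(v)y_k(v)$ and stochastically dominates $\mathrm{Bin}(n-2,h^p/L)$. The elementary bound
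\[
\E\frac1{1+\mathrm{Bin}(k,\theta)}\le\min\Big\{1,\frac1{(k+1)\theta}\Big\}
\]
therefore gives
\[
\E\sum_iw_{i,t+1}^2\le\frac C{1+nh^p}\,\E\sum_v\mu_{t+1}(v)^2.
\]

In both cases, \eqref{eq:gamma} and \eqref{eq:mu} imply $s_{t+1}\le C(s_t/\gamma+s_0\E W_t^2)$, where $s_0=1/(nh^q)\le1$. Using \eqref{eq:mse} and induction on $t$, we get $s_t\le Cs_0\min\{1,\gamma\}^{-t}$. Substituting into \eqref{eq:mse} proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $D$ be $\Dep$ or $\Dind$, according to the data. By the definitions,
\begin{equation}\label{eq:chains}
nh^{q+2}\gamma^T\asymp\begin{cases}nh^{\Dis}+(nh^{\Dst})^{T+1}&\text{for episodic data},\\(nh^{\Dst})^{T+1}&\text{for independent data}.\end{cases}
\end{equation}

For the upper bound, take $h\in[n^{-1/D},2n^{-1/D}]$ with $1/h$ an integer. Then $nh^{D'}\ge1$ for every $D'\le D$. Thus $nh^{q+2}\ge1$, and \eqref{eq:chains} is at least a positive constant. Theorem~\ref{thm:upper} gives an MSE of at most $Ch^2$.

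For the lower bound, take $h\in[\frac12c_1n^{-1/D},c_1n^{-1/D}]$ with $1/h$ a multiple of $T+1$, where $c_1<1$ is a small constant. Then $nh^{D'}\le c_1$ for every $D'\ge D$. If $p\le2$, then $D=q+2$ and case (i) of Theorem~\ref{thm:lower} applies. If $p\ge3$, then $\Dep=\min\{\Dis,\Dst\}$ and $\Dind=\Dst<d$. Hence $\gamma\to0$ and \eqref{eq:chains} is at most $Cc_1$, so case (ii) applies.\qed

\subsection{Proof of Theorem \ref{thm:knnr}}

Put $h=(K/n)^{1/d}\le1$. The claimed order is $h^2+h^p/K$, and $h^p/K=1/(nh^q)$. Let $\mathcal D$ denote the data, and define $\xi_s(e)=R_e+V_{s+1}(X'_e)-Q_s(Z_e)$. The return $G$ of a resampled path satisfies
\[
G=V_0(Y_0)+\sum_{s=0}^T\big(Q_s(Z_{e_s})-Q_s(y_s)\big)+\sum_{s=0}^T\xi_s(e_s).
\]
The MSE equals $\E(\E[G\mid\mathcal D]-m)^2+O(1/l)$, and $1/l\le1/(nh^q)$. Since $\E[V_0(Y_0)\mid\mathcal D]=m$, the upper bound will follow if, for each $s$,
\begin{equation}\label{eq:goal}
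\E|Z_{e_s}-y_s|^2+\E\big(\E[\xi_s(e_s)\mid\mathcal D]\big)^2\le C(h^2+h^p/K).
\end{equation}

Fix $s$ and run two independent paths on the same data up to period $s$. We now number their steps $1,\dots,J$, where $J=2s+2$, with the first path listed first. The query states $Y_1$ and $Y_{s+2}$ are fresh draws from $\nu$, and $Y_k=X'_{e_{k-1}}$ otherwise.

For a fixed sequence of indices $\be=(e_1,\dots,e_j)$ with $j\le J$, these rules define queries $y_k$ and radii $\varrho_k=|Z_{e_k}-y_k|$. Let $B_k$ be the open ball of radius $\varrho_k$ around $y_k$. Given the data and the fresh states, the first $j$ steps select $\be$ with probability
\[
\omega(\be)=K^{-j}\prod_{k\le j}I\{B_k\text{ contains fewer than $K$ samples}\}.
\]
Define $\bar\omega(\be)\ge\omega(\be)$ in the same way, but count only the period-$0$ samples of episodes that $\be$ does not meet.

Call step $k$ \emph{new} if no earlier step uses the episode of $e_k$. Call it \emph{continuing} if $k\notin\{1,s+2\}$ and $e_k$ directly follows $e_{k-1}$ in the same episode. A sequence is \emph{regular} if all its steps are new or continuing. A regular sequence visits each of its episodes in a single run of consecutive samples.

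\begin{lem}\label{lem:paths}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $k\le j\le J$ and $\beta\in\{0,2,d\}$, the sum of $\E[\bar\omega(\be)\varrho_k^\beta]$ over all regular $\be$ of length $j$ is at most $Ch^\beta$.
\item The $J$ selected samples fail to be regular with probability at most $Ch^p/K$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the fresh states and on the episodes that $\be$ meets. At least $n/2$ episodes remain, and $B_k\cap S$ has volume at least $\varrho_k^d$. The count in $B_k$ that defines $\bar\omega$ is thus binomial, with mean at least $K(\varrho_k/h)^d/(2L^2)$. A binomial variable with mean $\mu$ is less than $K$ with probability at most $\exp(K-\mu/2)$. So the $k$th indicator has conditional expectation at most $\exp(1-(\varrho_k/h)^d/(4L^2))$. By H\"older's inequality, the conditional expectation of $\bar\omega(\be)$ is at most
\begin{equation}\label{eq:envelope}
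\prod_{k\le j}\frac{g(\varrho_k)}K,\qquad g(\varrho)=\exp\big(1-c(\varrho/h)^d\big).
\end{equation}
The integral of $g(|\cdot|)$ over $\mathbb R^k$ is at most $Ch^k$ for $k\le d$. The states and actions on which we conditioned have joint density at most $C$. We may therefore integrate \eqref{eq:envelope} against Lebesgue measure, starting from the last step.

(a) At a new step, $Z_{e_k}$ occurs neither in $y_k$ nor in an earlier factor. Integrating it out gives $Ch^d/K=C/n$, and there are at most $nT$ choices of $e_k$. At a continuing step, $U_{e_k}$ occurs neither in $y_k$ nor in an earlier factor. Integrating it out gives $Ch^q/K\le C$, and there is one choice of $e_k$. This proves the case $\beta=0$. For $\beta>0$, note that $\varrho^\beta g(\varrho)$ is at most $Ch^\beta$ times a function of the same form as $g$.

(b) Let $j$ be the first step that is neither new nor continuing. There are at most $JT$ choices of $e_j$. Since the first $j-1$ steps are regular, the variable $Y_j$ occurs in no earlier factor. Since step $j$ is not continuing, $Y_j$ is a different variable from $X_{e_j}$. Use $g(\varrho_j)\le g(|X_{e_j}-Y_j|)$ and integrate out $Y_j$, which gives $Ch^p/K$. The remaining factors are summed as in (a).
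\end{proof}

Lemma~\ref{lem:paths} bounds the first term of \eqref{eq:goal}. The second term equals
\[
\sum_{\be}\E\big[\omega(\be)\,\xi_s(e_{s+1})\,\xi_s(e_J)\big],
\]
summed over sequences of length $J$. By part (b), irregular sequences contribute $O(h^p/K)$.

Fix a regular $\be$, and write $e_J=(i,t)$. Let $\mathcal H$ be generated by the fresh states, all episodes other than $i$, and episode $i$ up to and including $Z_{i,t}$. By regularity, the balls $B_k$ and the variable $\xi_s(e_{s+1})$ are $\mathcal H$-measurable. Define $\omega^\circ(\be)$ like $\omega(\be)$, but without counting the samples $(i,t')$ with $t'>t$. Then $\omega^\circ(\be)$ is $\mathcal H$-measurable and $\omega\le\omega^\circ\le\bar\omega$. As $\E[\xi_s(e_J)\mid\mathcal H]=0$, the summand vanishes if $\omega$ is replaced by $\omega^\circ$.

The two weights differ only if some $Z_{i,t'}$ with $t'>t$ lies in one of the balls. Given $\mathcal H$, this has probability at most $C\sum_k\varrho_k^d$. By part (a), regular sequences contribute at most $Ch^d\le Ch^2$ in total. This proves \eqref{eq:goal}.

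For the lower bound, let $\nu,b,P$ be uniform. Take $u_t\equiv a_0$, $r(x,a)=|a-a_0|$ and noise density $\eta$, so that $m=0$. Let $U^*$ be the action of the first sample selected by a path. By \eqref{eq:envelope},
\[
\mathbb P(|U^*-a_0|\le c_1h)\le C\frac nK\,h^p(c_1h)^q=Cc_1^q.
\]
This is at most $\frac12$ for small $c_1$. The noise is independent of the selection and $r\ge0$, so the bias is at least $\E|U^*-a_0|\ge ch$.

Next, let $n_e$ be the number of visits to $e$ by the $l$ paths, divided by $l$. Conditioning on everything except the reward noise shows that the variance is at least $c\,\E\sum_en_e^2$. Put $\mathcal T=\{e:|U_e-a_0|\le C_1h\}$. By Lemma~\ref{lem:paths}(a) with $j=1$ and Markov's inequality, $\E\sum_{e\in\mathcal T}n_e\ge\frac12$ for a large constant $C_1$. Also $\E[\#\mathcal T]\le Cnh^q$. The Cauchy--Schwarz inequality gives $\E\sum_en_e^2\ge c/(nh^q)$.\qed

\subsection{Proof of Proposition \ref{prop:unknown}}

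Let $k=\lceil\sqrt{\log n}\,\rceil$. Choose $h$ between $\frac12n^{-1/d}\exp(-k)$ and $n^{-1/d}\exp(-k)$, with $1/h$ an integer. Let the pair $(\lambda,\theta)$ equal $(-\frac12+\frac jk,(-1)^j)$ with probability $\Omega^{-1}\binom kj/(\frac12+\frac jk)$ for $j=0,\dots,k$. The normalizing constant satisfies $\Omega\le2^{k+1}$. Finite differences of order $k$ annihilate polynomials of lower degree, so
\begin{equation}\label{eq:moments}
\E[\theta(1+\lambda)F(\lambda)]=0\qquad\text{for every polynomial $F$ of degree less than }k.
\end{equation}
On the other hand, the identity $\sum_j(-1)^j\binom kj/(x+j)=k!/\prod_{j=0}^k(x+j)$ gives
\[
\tau:=\E\theta=\frac{k\cdot k!}{\Omega\prod_{j=0}^k(k/2+j)}\ge\tfrac13\,9^{-k}.
\]

Keep $a_0,\psi,\kappa,\eta$ from Section~\ref{sec:lower}. Let $\nu$ and $P$ be uniform and $u_t\equiv a_0$. Fix a Lipschitz $\chi:\mathbb R^p\to[0,1]$ that vanishes outside $(0,1)^p$ and equals one on a smaller cube. Fix a Lipschitz $\zeta:\mathbb R^d\to[0,1]$ that is supported where $\chi(x)\psi(y)=1$ and has $\int\zeta(x,0)\,dx>0$. Give the cells independent copies $(\lambda_v,\theta_v)$. For $x\in v$, with rescaled position $x_v\in[0,1]^p$, set
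\[
b(a\mid x)=1+\lambda_v\chi(x_v)\kappa(a),\qquad r(x,a)=\sigma\delta h\,\theta_v\,\zeta\big(x_v,(a-a_0)/h\big).
\]
Assumption~\ref{ass} holds for small $\delta$. By Lemma~\ref{lem:maps}, $b$ is generated by $C$-Lipschitz random maps. The value is $\sigma c_0h\bar\theta$, where $c_0>0$ is a constant and $\bar\theta$ is the mean of the $\theta_v$. By Chebyshev's inequality, $\bar\theta\ge\tau/2$ with probability at least $1-4h^p/\tau^2\to1$.

Given the parameters, the pairs $(Z_e,R_e)$ are independent for both kinds of data, and the successor states add no information. The box $v\times\{a:|a-a_0|\le h\}$ has probability $2^qh^d$ whatever the parameters are. Outside the boxes, the density does not depend on them. Given which samples fall in which box, different boxes are independent under the mixture.

For a box with $j\le k$ samples, the mixture density is a constant multiple of
\[
\E\Big[\prod_{i\le j}(1+\lambda c_i)\prod_{i\le j}\eta(R_i-\sigma\theta s_i)\Big].
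\]
Here $c_i$ and $s_i$ depend only on the states and actions, and $s_i\ne0$ implies $c_i=1$. If all $s_i$ vanish, this expression does not depend on $\sigma$. Otherwise the first product has the form $(1+\lambda)F(\lambda)$ with $\deg F<k$. The second product has the form $A+\sigma\theta B$, because $\sigma\theta=\pm1$. By \eqref{eq:moments}, the expression again does not depend on $\sigma$.

The total variation distance between the two mixtures is therefore at most the probability that some box contains more than $k$ samples. This is at most
\[
h^{-p}(Cnh^d)^{k+1}\le C^kn^{p/d}\exp(-dk^2)\le C^kn^{p/d-d}\to0.
\]
Hence, for uniform $\sigma$, any estimator has the wrong sign with probability at least $\frac12-o(1)$. Its worst-case MSE is then at least $c(h\tau)^2\ge n^{-2/d}\exp(-C\sqrt{\log n})$.\qed

\section{Conclusion}

For Lipschitz systems with bounded densities, the best possible accuracy is determined by the number of complete paths that can be assembled from the data. This count puts the horizon in the exponent, shows when episodes are worth more than independent transitions, and limits the room for improving on KNNR. Some questions remain. Our constants depend on $T$, so the results do not cover horizons that grow with $n$. For an unknown behavior policy and $p\ge3$, a factor $\exp(O(\sqrt{\log n}))$ separates our bounds. Finally, for maps that are only H\"older continuous, the relevant resolution changes from step to step, and we do not know the resulting exponent.

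\begin{thebibliography}{99}\small
\bibitem{AI} A.~Abadie and G.~W. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 2006.
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{AL} P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{BK} M.~Bonvini and E.~H. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825, 2022.
\bibitem{FMWE} R.~Fonteneau, S.~Murphy, L.~Wehenkel and D.~Ernst. Model-free Monte Carlo-like policy evaluation. \emph{AISTATS}, 2010.
\bibitem{GOR} M.~Giegrich, R.~Oomen and C.~Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.
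\bibitem{HCK} M.~Hau{\ss}mann, M.~M. \c{C}elikok and M.~Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
\bibitem{HS} H.~Hu and D.~Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem{JCWZ} X.~Ji, M.~Chen, M.~Wang and T.~Zhao. Sample complexity of nonparametric off-policy evaluation on low-dimensional manifolds using deep networks. arXiv:2206.02887, 2022.
\bibitem{JRSW} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
\bibitem{KU} N.~Kallus and M.~Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. \emph{NeurIPS}, 2020. arXiv:2006.03900.
\bibitem{KZ} N.~Kallus and A.~Zhou. Policy evaluation and optimization with continuous treatments. \emph{AISTATS}, 2018.
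\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{TST} V.~Tkachuk, C.~Szepesv\'ari and X.~Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494, 2025.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{XMW} T.~Xie, Y.~Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. \emph{NeurIPS}, 2019. arXiv:1906.03393.
\end{thebibliography}

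\end{document}
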